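# FASTER APPROXIMATE REDUNDANCY REMOVAL FROM ONE STANDING POINT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $\mathcal R\subset\mathbb R^n$ be a region cut out by $q>n$ linear matrix inequalities (LMIs) of bounded size, with known inner and outer balls. We construct a standing point from $O(\log q)$ approximate weighted analytic centers and use it to maximize many linear functions over $\mathcal R$ at once, to relative error $\varepsilon$.

For linear constraints, this gives a randomized algorithm that finds an irredundant subsystem whose region lies between $\mathcal R$ and its dilation by $1+\varepsilon$. For fixed $\varepsilon$, and up to logarithmic factors, it takes $q^{2+o(1)}$ arithmetic operations when $n\le q^{0.24}$, and $q^2n^{0.686}$ operations in general. Solving one linear program per constraint takes at least order $q^2n$. The first bound is optimal, up to the factor $q^{o(1)}$, under the randomized Strong Exponential Time Hypothesis. The second is subcubic in $q$. For LMIs of constant size $m$, with $\varepsilon$ fixed and $n\le q^{0.24}$, we certify every constraint that is necessary with margin $\varepsilon$ in $q^{2+o(1)}n^{(m-1)/2}$ operations, again up to logarithmic factors.

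*Key words and phrases:* Weighted analytic center, redundancy, LMI, convex hull, sketching, matrix multiplication.

2020 *Mathematics Subject Classification.* 90C05, 90C22, 68Q25, 52B55.

## 1. INTRODUCTION

Deciding which constraints of a large system shape its feasible region is a basic task in linear and semidefinite programming. For linear constraints it is the polar form of finding the vertices of the convex hull of $q$ points in $\mathbb R^n$. The Stand-and-Hit method [13] shoots random rays from a fixed interior point, so that work done at this point serves every constraint. In [20], Pressman and Jibrin used weighted analytic centers to move the standing point to a place from which the constraints are seen more evenly. Random rays can still miss an important constraint (Example 4.1). We ask whether one standing point can serve all the constraints with a guarantee, at a cost below that of testing them one by one.

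The usual guaranteed method solves one linear program per constraint. With the solvers of [3] and [10] this takes about $q\min(qn+n^{2.5},\,q^{2.372})$ operations, which is never less than $q^2n$. Clarkson's method [7] is faster when few constraints are necessary, but has the same worst case. Matoušek [17] gives subquadratic bounds in fixed dimension, with a saving that disappears as $n$ grows. These methods are exact. Awasthi, Kalantari and Zhang [2] allow an error proportional to the diameter of the point set. The error allowed here is a dilation, which can be smaller by a factor of order $n$ even in the best coordinates.

One can also run $q$ copies of the method of Lee and Sidford [15] side by side and merge their matrix-vector products. This takes about $\sqrt n$ full matrix products, hence at least $q^2\sqrt n$ operations, as well as separate linear algebra for each copy. For LMIs of unbounded size, redundancy is co-NP-hard [14].

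Consider the system

$$A^{(j)}(x):=A_0^{(j)}+\sum_{i=1}^n x_iA_i^{(j)}\succeq0,\qquad j=1,\dots,q, \tag{1.1}$$

with real symmetric $m_j\times m_j$ coefficients. Let $\mathcal R$ be its solution set, and let $\mathcal R_j$ be the solution set after constraint $j$ is deleted.

**Assumption 1.1.** The following hold throughout:

- $m_j\le m$ for a constant $m$, so that $m=1$ is the linear case;
- $q>n$;
- we know a point $\hat x$ with $A^{(j)}(\hat x)\succ0$ for all $j$;
- we know radii $r,R>0$ such that $\mathcal R$ lies between the balls of radius $r$ and $R$ about $\hat x$;
- $0<\varepsilon\le1/2$.

**Definition 1.1.** For positive weights $\omega_1,\dots,\omega_q$, the *weighted analytic center* $x_{ac}(\omega)$ minimizes $\phi_\omega(x)=-\sum_j\omega_j\log\det A^{(j)}(x)$ over the interior of $\mathcal R$.

**Definition 1.2.** Constraint $j$ is *necessary* if $\mathcal R_j\ne\mathcal R$, and a point of $\mathcal R_j\setminus\mathcal R$ is a *witness* for it. A system is *irredundant* if each of its constraints is necessary. Given an interior point $x_0$, constraint $j$ is *$\varepsilon$-necessary* if

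$$\mathcal R_j\not\subseteq x_0+(1+\varepsilon)(\mathcal R-x_0).$$

If deleting a constraint multiplies some width of $\mathcal R$ by more than $1+\varepsilon$, then that constraint is $\varepsilon$-necessary for every choice of $x_0$.

We construct a standing point $x_0$ in Theorem 2.4, and show in Theorem 3.1 how to maximize many objectives from it. If $n\le q^{0.24}$, $\varepsilon$ is fixed and there are at least $q$ objectives, the average cost per objective is $q^{1+o(1)}$ up to logarithmic factors. For comparison, the system has order $qn$ coefficients.

Our main application is Theorem 4.3. For linear constraints and fixed $\varepsilon$, it finds an irredundant subsystem that describes $\mathcal R$ up to a dilation by $1+\varepsilon$. Up to logarithmic factors, the cost is $q^{2+o(1)}$ when $n\le q^{0.24}$ and $q^2n^{0.686}$ in general. Theorem 4.4 gives a conditional lower bound matching the first of these. Theorem 4.2 finds witnesses for all $\varepsilon$-necessary LMIs.

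The idea behind the bound $q^{2+o(1)}$ is as follows. Ignoring logarithms, a feasible point changes any one slack by at most $n$ times its value at $x_0$, while the average relative change is bounded. A multiplicative weights method therefore takes about $n$ steps, but on average only about $q/n$ of its weights move appreciably in a step. These weights can be located from about $q/n$ random sums of constraints, and the same sums serve every objective.

Several of our tools come from earlier work. Centers defined by Lewis weights are due to Lee and Sidford [15]; see Song and Zhang [21] for LMIs. Our construction adapts the averaged iteration that Cohen, Cousins, Lee and Yang [9] used for symmetric polytopes. Sampling reweighted constraints goes back to Clarkson [8]. Sketches on several scales are used to track a single problem in [4] and [5], and Valiant [23] adds rows together before a fast matrix product. The bound $q^2n^{0.686}$ uses the matrix game solver of Carmon, Jin, Sidford and Tian [6]. Our part there is to show that the standing point produces games with small row and column norms.

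We count operations on real numbers. Elementary functions, random draws and spectral decompositions of $m\times m$ matrices have unit cost. Let $\Lambda=qkR/(r\varepsilon)$, where $k$ is the number of objectives ($k=q$ in Section 4). The symbol $\tilde O$ hides powers of $\log\Lambda$ and constants depending on $m$. *With high probability* means with probability at least $1-\Lambda^{-c}$, for any prescribed constant $c$.

Write $M(a,b,c)$ for the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Fix $\tau\in(2,3]$ with $M(n,n,n)=O(n^\tau)$. By [24] we may take $\tau=2.372$, and

$$M(N,N^{0.32},N)=N^{2+o(1)}. \tag{1.2}$$

Finally, $A\bullet B=\operatorname{Tr}(AB)$ for symmetric matrices, and $\|B\|$ is the spectral norm.

## 2. THE WEIGHTED ANALYTIC CENTER AND THE STANDING POINT

For an interior point $y$, define the linear maps

$$B_j^y(u)=-A^{(j)}(y)^{-1/2}\Big(\sum_{i}u_iA_i^{(j)}\Big)A^{(j)}(y)^{-1/2}.$$

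Constraint $j$ holds at $y+u$ if and only if $B_j^y(u)\preceq I$. For $x\in\mathcal R$, the matrix $I-B_j^y(x-y)$ is positive semidefinite and has trace $A^{(j)}(y)^{-1}\bullet A^{(j)}(x)$.

**Definition 2.1.** An interior point $y$ is a *near center* for $\omega$ if

$$\sum_j\omega_j\,A^{(j)}(y)^{-1}\bullet A^{(j)}(x)\le17m\sum_j\omega_j\qquad\text{for all }x\in\mathcal R. \tag{2.1}$$

At $y=x_{ac}(\omega)$ the gradient of $\phi_\omega$ vanishes, so the left side equals $\sum_j\omega_jm_j$. To compute near centers we use the cutting plane method of Lee, Sidford and Wong, restarted as needed to reduce its failure probability.

**Lemma 2.1** ([16]). *Let a convex set $\mathcal E\subset\mathbb R^n$ lie in a known ball of radius $R'$ and contain a ball of radius $r'$, where $R'/r'\le\Lambda^{O(1)}$. There is a method that proposes points one at a time and receives a separating hyperplane for each proposal outside $\mathcal E$. With high probability it proposes a point of $\mathcal E$ within $\tilde O(n)$ proposals and $\tilde O(n^3)$ operations.*

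**Lemma 2.2.** *Suppose that $\omega_j\ge n/q$ for all $j$ and $W:=\sum_j\omega_j\le17n$. With high probability a near center can be found in $\tilde O(qn^2)$ operations. If $m=1$, then $\tilde O(qn+n^{2.5})$ operations suffice.*

*Proof.* Put $w_j=q\omega_j/n\ge1$ and $\vartheta=\sum_jw_jm_j$. The function $\phi=\phi_w$ is self-concordant. The set $\mathcal E=\{\phi\le\min\phi+0.04\}$ contains $x_{ac}+\theta(\mathcal R-x_{ac})$ for $\theta=1/(50\vartheta)$, since $\phi\le\min\phi-\vartheta\log(1-\theta)$ there.

Apply Lemma 2.1 to $\mathcal E$. Answer a proposal with the gradient of $\phi$, or with an eigenvector inequality if some $A^{(j)}$ is not positive definite. An answer costs $O(qn)$ and separates the proposal from $\mathcal E$ unless the proposal lies in $\mathcal E$. Hence the best proposal $y$ lies in $\mathcal E$. Its Newton decrement $\zeta$ satisfies $\zeta-\log(1+\zeta)\le0.04$ [18], so $\zeta\le1/3$.

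For $x\in\mathcal R$ let

$$D=\sum_jw_j\,A^{(j)}(y)^{-1}\bullet A^{(j)}(x)=\vartheta-\nabla\phi(y)^T(x-y).$$

The Hessian norm of $x-y$ at $y$ is at most $\sum_jw_j\|B_j^y(x-y)\|_F\le D+\vartheta$. Therefore $D\le\vartheta+(D+\vartheta)/3$. This gives $D\le2\vartheta$, and (2.1) follows.

Now let $m=1$. Normalize so that $\hat x=0$ and $r=1$, and put $s_j(x)=A^{(j)}(x)/A^{(j)}(0)$. Then $0\le s_j\le2R$ on $\mathcal R$. Let $\sigma=2^{-b}$ be the largest power of two not exceeding $1/(1000qR)$, and define

$$\varphi(s)=\sum_{i=-b}^{b}\min(2^{-i}s,1),\qquad\Psi(x)=\sum_j\omega_j\varphi(s_j(x)).$$

The function $\varphi$ is concave and nondecreasing. Its slope at $s>0$ is at most $2/s$. If $\sigma\le s'\le1/\sigma$, its slope to the left of $s'$ is at least $1/(2s')$.

Let $y$ maximize $\Psi$ over $\mathbb R^n$ to within $\delta=\sigma/(8R)$. For $0<\theta\le1/2$ and all real $s$ we have $\varphi((1-\theta)s)\ge\varphi(s)-4\theta$. Comparing $y$ with $(1-\theta)y+\theta x$, where $x\in\mathcal R$, gives

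$$\sum_j\omega_j\Big[\varphi\big((1-\theta)s_j(y)+\theta s_j(x)\big)-\varphi\big((1-\theta)s_j(y)\big)\Big]\le4\theta W+\delta. \tag{2.2}$$

Each bracket is nonnegative. First take $x=0$ and $\theta=\sigma$. If some $s_j(y)\le\sigma$, its bracket is at least $1/4$, so that $n/(4q)\le69\sigma n$, which is false. Thus $s_j(y)>\sigma$ for all $j$, and $y\in\mathcal R$.

Next take any $x\in\mathcal R$ and $\theta=\sigma/(2R)$. Both arguments in the $j$th bracket are below $2s_j(y)$, so the bracket is at least $\theta s_j(x)/(4s_j(y))$. Hence $\sum_j\omega_js_j(x)/s_j(y)\le16W+1\le17W$, which is (2.1).

It remains to find $y$. Up to a constant, $-\Psi$ is a sum of $\tilde O(q)$ absolute values of affine functions and a linear term $g^Tx$. Replace that term by $|g^Tx+\Gamma|-\Gamma$, where $\Gamma=R\|g\|_2$. This does not decrease $-\Psi$ anywhere. It leaves $-\Psi$ unchanged on $\mathcal R$, which contains the minimizers. We now have an $\ell_1$ regression problem with entries of size $\Lambda^{O(1)}$. By [3], such a problem with $N$ rows is solved to additive error $\Lambda^{-O(1)}$ in $\tilde O(Nn+n^{2.5})$ operations. ☐

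**Lemma 2.3.** *Let $C$ be a matrix of rank $n$ with $n$ columns and $O(q)$ nonzero rows $c_i^T$. In $\tilde O(qn^{\tau-1})$ operations one can find positive numbers $\ell_i$ with sum $16n$ and a matrix $F$ with $\tilde O(n)$ rows such that the following holds with high probability. Put $g(u)^2=\sum_i(c_i^Tu)^2/\ell_i$. Then, for some $\mu=\tilde O(1)$ and all $u$ and $i$,*

$$|c_i^Tu|\le\ell_i\,g(u),\qquad\tfrac12\|Cu\|_1\le\|Fu\|_1\le2\|Cu\|_1,\qquad g(u)^2\le2\mu\|Fu\|_2^2. \tag{2.3}$$

*Proof.* Write $G(\ell)=\sum_ic_ic_i^T/\ell_i$. The $\ell_1$ Lewis weights $\ell^*$ satisfy $c_i^TG(\ell^*)^{-1}c_i=(\ell_i^*)^2$ and have sum $n$. They can be computed to within a factor 2 at the stated cost [11]. Scale the approximations to have sum $16n$. The scale factor $\beta$ is at least 8, and $\beta\ell_i^*/2\le\ell_i\le2\beta\ell_i^*$. Thus

$$c_i^TG(\ell)^{-1}c_i\le2\beta(\ell_i^*)^2\le\ell_i^2,$$

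which is the first claim.

Let $F$ have $16\mu n$ independent rows, each equal to $c_i^T/(\mu\ell_i)$ with probability $\ell_i/(16n)$. When $\mu$ is a sufficiently large multiple of $\log\Lambda$, the second claim is the $\ell_1$ sampling theorem of Cohen and Peng [11]; see [19] for the dependence on the failure probability. Finally, $F^TF$ has mean $G(\ell)/\mu$, and each row $f^T$ satisfies $f^T(G(\ell)/\mu)^{-1}f\le1/\mu$. The matrix Chernoff inequality [22] gives the third claim. ☐

In [20] the weights were set equal to observed hit frequencies. We use the same feedback, with the numbers $\ell_i$ in their place.

**The standing point algorithm:**

*Initialization:* Set $\omega_j^1=n/q$ for all $j$, and $h=\lceil\log_2(17q)\rceil$.

*Repeat* for $t=1,\dots,h$:

- *Centering Step:* Find a near center $y_t$ for $\omega^t$.
- *Weighting Step:* Let $C_t$ be the matrix for which $C_tu$ lists the entries of all the matrices $\omega_j^tB_j^{y_t}(u)$, with zero rows omitted. Apply Lemma 2.3 to obtain $\ell^t$, $g_t$ and $F_t$. Set $\omega_j^{t+1}=n/q+\sum_{i\sim j}\ell_i^t$, where $i\sim j$ means that row $i$ comes from constraint $j$.

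*Output:* the point $x_0=(y_1+\dots+y_h)/h$, and the matrix $F$ obtained by stacking $F_1,\dots,F_h$.

Each $C_t$ has rank $n$ because $\mathcal R$ is bounded. From now on we write $B_j=B_j^{x_0}$ and

$$K=\mathcal R-x_0=\{u: B_j(u)\preceq I\text{ for all }j\}.$$

**Theorem 2.4.** *The algorithm takes $\tilde O(qn^2)$ operations, or $\tilde O(qn^{\tau-1}+n^{2.5})$ if $m=1$. The matrix $F$ has $p=\tilde O(n)$ rows. With high probability, for a known number $\kappa=\tilde O(1)$ with $\kappa\ge1$,*

[a] $\|Fu\|_1\le\kappa n$ *for all* $u\in K$;

[b] $\|B_j(u)\|\le\kappa\|Fu\|_2$ *for all* $u$ *and* $j$;

[c] $\frac nq\sum_j\|B_j(u)\|\le\kappa\|Fu\|_1$ *for all* $u$;

[d] $\frac nq\sum_j\|B_j(u)\|^2\le\kappa\|Fu\|_2^2$ *for all* $u$.

*Proof.* Every $\omega^t$ satisfies the hypotheses of Lemma 2.2, so the cost follows from Lemmas 2.2 and 2.3.

Let $u=x-x_0$ with $x\in\mathcal R$. Then $B_j^{y_t}(u)$ is the difference of the positive semidefinite matrices $I-B_j^{y_t}(x_0-y_t)$ and $I-B_j^{y_t}(x-y_t)$. The absolute values of the entries of such a matrix add up to at most $m$ times its trace. So (2.1) gives $\|C_tu\|_1\le2m\cdot17m\cdot17n$, and [a] follows from (2.3).

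Since $A^{(j)}(x_0)\succeq A^{(j)}(y_t)/h$, we have

$$\|B_j(u)\|\le h\,\|B_j^{y_t}(u)\|\qquad\text{for all }j,t,u. \tag{2.4}$$

With $t=1$, this bounds the left side of [c] by $h\|C_1u\|_1\le2h\|Fu\|_1$.

A weight starts at $n/q$ and never exceeds $17n$, so it cannot more than double in each of the $h$ rounds. Hence each $j$ has a round $t=t(j)$ in which $\sum_{i\sim j}\ell_i^t\le2\omega_j^t$. Writing $c_i^T$ for the rows of $C_t$ in that round, we get

$$\omega_j^t\|B_j^{y_t}(u)\|\le\sum_{i\sim j}|c_i^Tu|\le2\omega_j^t\,g_t(u).$$

Together with (2.3) and (2.4), this proves [b].

Applying the Cauchy–Schwarz inequality to the middle sum gives instead

$$\omega_j^t\|B_j^{y_t}(u)\|^2\le2\sum_{i\sim j}(c_i^Tu)^2/\ell_i^t .$$

Use $\omega_j^t\ge n/q$ and (2.4), and sum over $j$. The left side of [d] is then at most $2h^2\sum_tg_t(u)^2\le4h^2\mu\|Fu\|_2^2$. ☐

**Definition 2.2.** A *relaxed region* is a set $\{u:B_j(u)\preceq b_jI\text{ for all }j\}$, where $1\le b_j\le2$.

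A relaxed region lies in $2K$. Therefore the maps $B_j/b_j$ and their region also satisfy [a]–[d], with the same $F$ and with $2\kappa$ in place of $\kappa$.

## 3. MANY OBJECTIVES FROM ONE STANDING POINT

**Theorem 3.1.** *Given $c_1,\dots,c_k\in\mathbb R^n$, with high probability one can find points $u^{(l)}\in K$ such that*

$$c_l^Tu^{(l)}\ge(1-\varepsilon)\max_{u\in K}c_l^Tu,\qquad l=1,\dots,k,$$

*within either of the following bounds, which include the cost of finding $x_0$.*

[a] *For any constant $m$,*

$$\tilde O\big(\varepsilon^{-1}n\,M(\lceil q/n\rceil,n,k)+\varepsilon^{-1}qn^2+\varepsilon^{-2}kn^3\big).$$

*If $n\le q^{0.24}$ and $k\ge q$, this is $\tilde O(\varepsilon^{-2}k\,q^{1+o(1)})$.*

[b] *If $m=1$ and $k\ge n$,*

$$\tilde O\big(\varepsilon^{-1}kq\,n^{(\tau-1)/2}\big).$$

*The same holds with any relaxed region in place of $K$.*

The proof occupies this section. It uses only properties [a]–[d] of Theorem 2.4, so the last sentence needs no separate argument.

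3.1. **Reduction to trials.** Change coordinates so that $F^TF=I$. This costs $\tilde O(qn^{\tau-1}+M(n,n,k))$, including the transformation of the objectives and the answers. Put

$$Q=\{u:\|Fu\|_1\le\kappa n\},\qquad\rho=\kappa^2n.$$

By Theorem 2.4, $K$ contains the ball of radius $1/\kappa$ about the origin, $K\subseteq Q$, and $Q$ lies in the ball of radius $\kappa n$. Moreover,

$$\max_j\|B_j(u)\|\le\rho,\qquad\sum_j\|B_j(u)\|\le\rho\,q/n\qquad\text{for }u\in Q. \tag{3.1}$$

Fix an objective $c\ne0$ and let $\gamma^*$ be its maximum on $K$. Then

$$\|c\|_2/\kappa\le\gamma^*\le\kappa n\|c\|_2. \tag{3.2}$$

A *trial at level $\gamma$* succeeds if it returns a point $u$ with

$$c^Tu\ge(1-\varepsilon)\gamma,\qquad B_j(u)\preceq(1+\varepsilon)I\text{ for all }j.$$

Success can be checked for all $k$ objectives in $O(M(q,n,k))$ operations. A procedure for trials is *reliable* if it succeeds with high probability whenever $\gamma^*/4\le\gamma\le(1-\varepsilon)\gamma^*$. Any trial that exceeds its time bound is stopped and fails.

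**Lemma 3.2.** *With high probability, $\tilde O(1)$ reliable trials give a point $u\in K$ with $c^Tu\ge(1-4\varepsilon)\gamma^*$.*

*Proof.* Start with $\overline\gamma=\kappa n\|c\|_2$. Try the level $\overline\gamma/2$, and halve $\overline\gamma$ after each failure. After the first success, bisect between the successful level $\underline\gamma$ and $\overline\gamma$ until $\underline\gamma\ge(1-\varepsilon)\overline\gamma$.

By induction, $\overline\gamma\ge(1-\varepsilon)\gamma^*$ throughout. Indeed, each level tried is at least $\overline\gamma/2\ge\gamma^*/4$, so it can fail only if it exceeds $(1-\varepsilon)\gamma^*$. By (3.2) there are $\tilde O(1)$ trials. Divide the last successful point by $1+\varepsilon$. The result lies in $K$ and has value at least $(1-\varepsilon)^3\gamma^*/(1+\varepsilon)\ge(1-4\varepsilon)\gamma^*$. ☐

After replacing $\varepsilon$ by $\varepsilon/4$, it is enough to carry out one reliable trial for each objective within the bounds of Theorem 3.1.

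3.2. **Shared sketches.** The following sketch is a standard variant of the one in [12].

**Lemma 3.3.** *Let $d\ge1$ be an integer and $N=O(q)$. There is a random matrix $S$ with $N$ columns, $\tilde O(d)$ rows and $\tilde O(1)$ nonzero entries per column, with the following property. For each fixed $z\in\mathbb R^N$, one can compute from $Sz$, in $\tilde O(d)$ operations, a vector $\tilde z$ with $\tilde O(d)$ nonzero entries. With high probability $\|\tilde z-z\|_\infty\le\|z\|_1/d$.*

*Proof.* Assign the indices independently and uniformly to $32d$ buckets. For each bucket, record the sum of its entries. For each binary digit, record also the sums over those of its indices that have 0, respectively 1, in that digit. Repeat this $O(\log\Lambda)$ times.

Call a repetition good for $i$ if the other entries in the bucket of $i$ have $\ell_1$ norm at most $\|z\|_1/(4d)$. By Markov's inequality this has probability at least $7/8$. So with high probability most repetitions are good for $i$, for every $i$.

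From each bucket read off a candidate index, choosing each digit according to which of its two sums is larger in absolute value. If $|z_i|>\|z\|_1/d$, a good repetition yields the candidate $i$. Estimate each candidate by the median of its bucket sums, and estimate all other entries by zero. ☐

Let $T=2^b$ be the least power of two with $T\ge2\rho\varepsilon^{-1}\log q$, so that $T=\tilde O(n/\varepsilon)$. For each objective we generate points $u_1,\dots,u_T\in Q$ and consider

$$Z_j(t)=\frac1\rho\sum_{s\le t}B_j(u_s),\qquad y_j(t)=\exp\lambda_{\max}(Z_j(t)).$$

The algorithm keeps only estimates $\tilde Z_j$ of these matrices. Let $\mathbf B$ be the $N\times n$ matrix for which $\mathbf Bu$ lists the upper triangular entries of all the $B_j(u)$.

**The shared sketch algorithm:**

*Initialization:* For each objective $c$, with its level $\gamma$, start the method of Lemma 2.1 on $K_\gamma=\{u\in K:c^Tu\ge\gamma\}$, and set all $\tilde Z_j=0$.

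*Repeat* for $t=1,\dots,T$:

- *Testing Step (separately for each objective):* Let $u$ be the current proposal. If $u\notin Q$ or $c^Tu<\gamma$, return the corresponding cut. Otherwise draw $\Theta(\rho\varepsilon^{-1}\log\Lambda)$ independent indices, with probabilities proportional to $\exp\lambda_{\max}(\tilde Z_j)$. If $u$ violates a drawn constraint, return its eigenvector cut. Continue until a proposal receives no cut. Call this proposal $u_t$, and keep it as the current proposal.
- *Sketching Step (jointly for all objectives):* For each dyadic interval $J\subseteq\{1,\dots,T\}$ ending at $t$, draw a fresh sketch $S_J$ with parameter
$$d_J=\lceil m^3(b+1)|J|\,q/n\rceil .$$
Form $S_J\mathbf B$. Multiply it by the $n\times k$ matrix that has one column $\rho^{-1}\sum_{s\in J}u_s$ for each objective. Decode each column of the product to estimate $z_J=\rho^{-1}\mathbf B\sum_{s\in J}u_s$.
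- *Updating Step:* Let $\tilde Z$ be the sum of the estimates for the at most $b+1$ dyadic intervals in the binary decomposition of $\{1,\dots,t\}$.

*Output:* $\bar u=(u_1+\dots+u_T)/T$ for each objective.

*Proof of Theorem 3.1* [a]. We first show that the trials are reliable.

Every cut separates the proposal from $K_\gamma$. Suppose that $\gamma\le(1-\varepsilon)\gamma^*$, and let $u^*$ be optimal. By convexity and (3.2), $K_\gamma$ contains the ball of radius $\varepsilon/(2\kappa)$ about $(1-\varepsilon/2)u^*$. A point of $K_\gamma$ never receives a cut. Hence, by Lemma 2.1, with high probability there are only $\tilde O(n)$ cuts in the whole trial.

By (3.1), $\|z_J\|_1\le m^2|J|\,q/n$. The sketch $S_J$ is drawn after $z_J$ is determined. So Lemma 3.3 estimates each entry of $z_J$ to within $1/(m(b+1))$. Consequently, with high probability, after every step $t$ we have

$$\|\tilde Z_j-Z_j(t)\|\le1\qquad\text{for all }j.$$

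Let $Y(t)=\sum_jy_j(t)$. During step $t$, index $j$ is therefore drawn with probability at least $e^{-2}y_j(t-1)/Y(t-1)$. If the constraints violated by a proposal have total weight more than $\varepsilon Y(t-1)/(4\rho)$, then with high probability one of them is drawn. So we may assume that the constraints violated by $u_t$ have at most that weight.

The weight of a constraint satisfied by $u_t$ grows by a factor of at most $e^{1/\rho}$. By (3.1), every weight grows by a factor of at most $e$. Thus

$$Y(t)\le\Big(e^{1/\rho}+\frac{(e-1)\varepsilon}{4\rho}\Big)Y(t-1)\le e^{(1+\varepsilon/2)/\rho}\,Y(t-1).$$

Since $Y(0)=q$, we obtain for every $j$

$$\lambda_{\max}(B_j(\bar u))\le\frac\rho T\log Y(T)\le\frac{\rho\log q}{T}+1+\frac\varepsilon2\le1+\varepsilon .$$

Also $c^T\bar u\ge\gamma$, so the trial succeeds.

We now count operations.

*Testing.* An objective needs $T+\tilde O(n)$ tests. Each test evaluates $Fu$ and $\tilde O(n/\varepsilon)$ constraints. With Lemma 2.1, the total for all objectives is $\tilde O(\varepsilon^{-2}kn^3)$.

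*Sketching.* There are fewer than $2T$ dyadic intervals, and their lengths add up to $(b+1)T$. Forming all the matrices $S_J\mathbf B$ costs $\tilde O(Tqn)=\tilde O(\varepsilon^{-1}qn^2)$. The product for $J$ splits into $\tilde O(|J|)$ products of cost $M(\lceil q/n\rceil,n,k)$. All the products together cost $\tilde O(T)\,M(\lceil q/n\rceil,n,k)$.

*Updating.* For each objective, keep the sampling weights in a binary tree of partial sums. Each estimate enters $\tilde Z$ at most once and leaves it at most once. Decoding and updating therefore cost $\tilde O(q+\sum_Jd_J)=\tilde O(q/\varepsilon)$ per objective, which is dominated by the cost of the products.

This proves the first bound in [a]. If $n\le q^{0.24}$, then $n\le(q/n)^{0.32}$. For $k\ge q$, splitting the columns into groups of size $\lceil q/n\rceil$ and using (1.2) gives $n\,M(\lceil q/n\rceil,n,k)=kq^{1+o(1)}$. Both $qn^2$ and $kn^3$ are at most $kq$. ☐

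3.3. **Linear constraints and matrix games.** The term $kn^3$ is too large when $q$ is close to $n$. For that range we use the variance-reduced coordinate method of [6] for games on two simplices. We state it with its proximal parameter $\alpha$ left free.

**Lemma 3.4** ([6]). *Let $P$ be a $q'\times p'$ matrix whose rows and columns have Euclidean norm at most $L$, where $q',p',L\le\Lambda^{O(1)}$. Suppose that in $\tilde O(1)$ operations one can read an entry, read the norm of a row or column, or draw an entry of a given row or column with probability proportional to its square. For $1\le\alpha\le L$, mixed strategies with expected duality gap at most $\varepsilon$ can be found in $\tilde O(\alpha/\varepsilon)$ stages. Each stage uses $O(1)$ exact products of $P$ or $P^T$ with a vector, and $\tilde O(q'+p'+L^2/\alpha^2)$ further operations.*

*Proof of Theorem 3.1* [b]. Write $B_j(u)=a_j^Tu$, and let $f_1^T,\dots,f_p^T$ be the rows of $F$. Since $F^TF=I$, we have $\|f_i\|_2\le1$ and $u=\sum_i(f_i^Tu)f_i$. By Theorem 2.4[a], $K$ lies in the convex hull of the $2p$ points $\pm\kappa nf_i$.

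For a trial at level $\gamma$, form a matrix $P$ with one column for each such point $v$, and with entries

$$P_{jv}=a_j^Tv-1\quad(1\le j\le q),\qquad P_{0v}=1-c^Tv/\gamma .$$

The column player minimizes. If $\gamma\le\gamma^*$, then writing $u^*$ as a mixture of the points $v$ shows that the game has value at most 0. A pair of strategies with gap at most $\varepsilon$ then gives a mixture $u$ with $a_j^Tu\le1+\varepsilon$ for all $j$ and $c^Tu\ge(1-\varepsilon)\gamma$. By Markov's inequality, $O(\log\Lambda)$ runs with expected gap $\varepsilon/2$ make a reliable trial.

Theorem 2.4[b] and [d] give

$$\sum_i(a_j^Tf_i)^2=\|a_j\|_2^2\le\kappa^2,\qquad\sum_j(a_j^Tf_i)^2\le\kappa q/n .$$

For $\gamma\ge\gamma^*/4$, inequality (3.2) gives $\|c\|_2/\gamma\le4\kappa$. So the rows of $P$ have squared norm $\tilde O(n^2)$ and its columns have squared norm $\tilde O(qn)$. We may take $qn\le L^2=\tilde O(qn)$.

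Rows $1,\dots,q$ are the same for every objective. We compute them and their sampling tables once, in $\tilde O(qn^{\tau-1})$ operations. The rows numbered 0 cost $\tilde O(M(n,n,k))$ in total. To sample from a column, first choose between row 0 and the common rows.

Run the $k$ games stage by stage, merging their exact products. For $1\le\alpha\le\sqrt n$ and $k\ge n$, the cost is

$$\tilde O\Big(\frac\alpha\varepsilon\Big(kq\,n^{\tau-2}+\frac{kqn}{\alpha^2}\Big)\Big).$$

The choice $\alpha=n^{(3-\tau)/2}$ gives [b]. Since $k,q\ge n$, this bound also covers the cost in Theorem 2.4. ☐

Taking $\alpha=1$ shows that, after the common preparation, even a single objective over a polytope costs only $\tilde O(qn/\varepsilon)$ operations.

## 4. THE STANDING POINT AND REDUNDANCY DETECTION

The ray from $x_0$ through a witness hits the corresponding constraint before any other. The next example shows why we compute such rays instead of drawing them at random.

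**Example 4.1.** Add the constraint $\sum_ix_i\le n/2$ to the cube $[-1,1]^n$. Deleting it multiplies the width along the diagonal by $4/3$. A ray from the origin with unit direction $s$ hits it first only if $\sum_is_i\ge\frac n2\|s\|_\infty\ge\sqrt n/2$. For a uniformly random direction, this has probability at most $e^{-n/8}$.

The natural test for constraint $j$ optimizes over $\mathcal R_j$, but Theorem 3.1 needs a common region. We therefore relax many constraints at once. Choose $\nu=\Theta(\log\Lambda)$ random sets $\mathcal S_1,\dots,\mathcal S_\nu\subseteq\{1,\dots,q\}$, placing each index in each set independently with probability $1/4$. Let $\mathcal T_j=\{t:j\in\mathcal S_t\}$. By Chernoff's inequality, with high probability

$$|\mathcal T_j|\ge\nu/8,\qquad|\mathcal T_i\cap\mathcal T_j|\le|\mathcal T_j|/2\qquad\text{for all }i\ne j. \tag{4.1}$$

**Lemma 4.1.** *Assume (4.1). Let $\eta>0$, let $j\in\mathcal J\subseteq\{1,\dots,q\}$, and let $v$ be a unit vector. Suppose that for each $t\in\mathcal T_j$ we have a point $u^t$ such that $v^TB_j(u^t)v>1+\eta/2$ and, for all $i\in\mathcal J\setminus\{j\}$,*

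$$B_i(u^t)\preceq\begin{cases}(1+\eta)I&\text{if }i\in\mathcal S_t,\\ I&\text{otherwise.}\end{cases}$$

*If $\bar u$ is the mean of these points, then $x_0+\bar u/(1+\eta/2)$ is a witness for $j$ in the subsystem $\mathcal J$.*

*Proof.* We have $v^TB_j(\bar u)v>1+\eta/2$. By (4.1), $B_i(\bar u)\preceq(1+\eta/2)I$ for every other $i\in\mathcal J$. ☐

**Theorem 4.2.** *With high probability one can find a standing point $x_0$ and a set of necessary constraints, each with a witness, that includes every $\varepsilon$-necessary constraint. If $n\le q^{0.24}$, the cost is*

$$\tilde O\big(\varepsilon^{-2}q^{2+o(1)}(n/\varepsilon)^{(m-1)/2}\big).$$

*If $m=1$, then $\tilde O(\varepsilon^{-1}q^2n^{(\tau-1)/2})$ operations suffice for every $n<q$.*

*Proof.* Let $\delta^2=\varepsilon/(16\rho)$, and let $V_j$ be a $\delta$-net of the unit sphere in $\mathbb R^{m_j}$ with $O(\delta^{1-m})$ points. For each $t$, let $K_t$ be the relaxed region with $b_j=1+\varepsilon$ for $j\in\mathcal S_t$ and $b_j=1$ otherwise.

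For all $j\in\mathcal S_t$ and $v\in V_j$, maximize $v^TB_j(u)v$ over $K_t$ to relative error $\varepsilon/16$. The maxima are at most 2, so the additive error is at most $\varepsilon/8$. Applying Theorem 3.1 to groups of $q$ objectives gives the stated costs.

Report $j$ if, for some $v\in V_j$, the value found exceeds $1+\varepsilon/2$ for every $t\in\mathcal T_j$. Lemma 4.1 then supplies a witness.

Suppose that $j$ is $\varepsilon$-necessary. Then some $u$ satisfies all the other constraints and has $\lambda_{\max}(B_j(u))>1+\varepsilon$. Scale it down until this eigenvalue equals $1+\varepsilon$. Now $u\in K_t$ for all $t\in\mathcal T_j$. Since $u\in2K$, we have $\|B_j(u)\|\le2\rho$.

Let $w$ be a unit eigenvector for this eigenvalue, and choose $v\in V_j$ within distance $\delta$ of $w$. Then

$$1+\varepsilon-v^TB_j(u)v=(v-w)^T\big((1+\varepsilon)I-B_j(u)\big)(v-w)\le4\rho\delta^2=\varepsilon/4 .$$

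All the values found for this $v$ are at least $1+5\varepsilon/8$, so $j$ is reported. ☐

The unreported constraints cannot all be deleted together, since two of them may be copies of each other. For linear constraints $a_j^Tu\le1$ we delete in rounds.

**The removal algorithm:**

*Initialization:* Find $x_0$. Set $\mathcal J=\{1,\dots,q\}$ and $\eta=\varepsilon/(2\nu)$.

*Repeat* for $t=1,\dots,\nu$:

- *Relaxing Step:* Let $K_t$ be the relaxed region with $b_j=1$ on $\mathcal J\setminus\mathcal S_t$, with $b_j=1+\eta$ on $\mathcal J\cap\mathcal S_t$, and with $b_j=2$ outside $\mathcal J$.
- *Aiming Step:* For all $j\in\mathcal J\cap\mathcal S_t$, maximize $a_j^Tu$ over $K_t$ to relative error $\eta/16$.
- *Deleting Step:* Remove from $\mathcal J$ each such $j$ for which the value found is at most $1+\eta/2$.

*Output:* the set $\mathcal J$.

**Theorem 4.3.** *Let $m=1$. With high probability the output is an irredundant subsystem, with a witness in that subsystem for each of its constraints, and its region $\mathcal R(\mathcal J)$ satisfies*

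$$\mathcal R\subseteq\mathcal R(\mathcal J)\subseteq x_0+(1+\varepsilon)(\mathcal R-x_0).$$

*The cost is $\tilde O(\varepsilon^{-2}q^{2+o(1)})$ if $n\le q^{0.24}$, and $\tilde O(\varepsilon^{-1}q^2n^{(\tau-1)/2})$ for every $n<q$.*

*Proof.* The cost is that of $\nu$ applications of Theorem 3.1 with $k=q$.

Let $P_t$ be the region of the subsystem after round $t$, in the variable $u$, with $P_0=K$. We prove by induction that $P_t\subseteq(1+\eta)^tK$. This suffices, because $(1+\eta)^\nu\le1+\varepsilon$.

By construction and the induction hypothesis,

$$K_t\subseteq(1+\eta)P_{t-1}\subseteq(1+\eta)^tK.$$

Since $(1+\eta)^t<2$, no constraint with $b_j=2$ is tight anywhere on $K_t$. If $j$ is deleted in round $t$, then

$$\max_{u\in K_t}a_j^Tu\le1+\eta/2+\eta/8<b_j,$$

so this constraint is not tight anywhere on $K_t$ either.

Constraints that are nowhere tight can be dropped together without changing $K_t$. Otherwise a segment from the origin to a newly admitted point would leave $K_t$ at a point where one of them is tight. Hence $K_t$ is defined by the inequalities $a_j^Tu\le b_j$ for the surviving indices $j$. As $b_j\ge1$, we get $P_t\subseteq K_t$, which completes the induction.

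Finally, let $j$ belong to the output. It survived every round $t\in\mathcal T_j$, and every other index of the output was present in those rounds. The points found for $j$ therefore satisfy the hypotheses of Lemma 4.1, which gives the witness. ☐

We next show that the exponent 2 cannot be lowered, assuming the randomized Strong Exponential Time Hypothesis (SETH). This hypothesis says that for each $\delta>0$ there is a clause width for which satisfiability on $N$ variables has no randomized $O(2^{(1-\delta)N})$-time algorithm.

We use a theorem of Abboud, Rubinstein and Williams [1]. Consider two families $\mathcal A,\mathcal B$ of $N$ subsets of $\{1,\dots,d\}$, where $d=N^{o(1)}$ and all members of $\mathcal B$ have the same size $L$. Under SETH, for no $\delta>0$ can the following cases be distinguished in time $O(N^{2-\delta})$:

(i) $b\subseteq a$ for some $a\in\mathcal A$ and $b\in\mathcal B$;

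(ii) $|a\cap b|\le L/2$ for all $a\in\mathcal A$ and $b\in\mathcal B$.

**Theorem 4.4.** *Assume randomized SETH in the machine model under consideration. Let $m=1$ and $\varepsilon=1/12$. For no $\delta>0$ can the task of Theorem 4.2, or that of Theorem 4.3, be performed in time $q^{2-\delta}n^{O(1)}$. This holds for any choice of standing point, even when $R/r\le n^{O(1)}$.*

*Proof.* Assign to the members $b$ of $\mathcal B$ vectors $w_b\in\{-1,1\}^{d'}$, where $d'=O(\log N)$, so that the vectors of different members have inner product at most $d'/2$. Random vectors have this property with high probability. Consider the system in $(x,z)\in\mathbb R^d\times\mathbb R^{d'}$ given by

$$x\in[0,1]^d,\qquad z\in[-1,1]^{d'},\qquad\frac1L\sum_{i\in a}x_i\le\frac12\quad(a\in\mathcal A),$$

$$g_b(x,z):=\frac1L\sum_{i\in b}x_i+\frac{w_b^Tz}{d'}\le\frac74\quad(b\in\mathcal B).$$

It has $q=O(N)$ and $n=N^{o(1)}$. Its region contains the ball of radius $1/(4d)$ about the point with $z=0$ and all $x_i=1/(4d)$.

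In case (ii), let $x$ be the indicator vector of $b$ and let $z=w_b$. This point satisfies all the constraints except that of $b$, and has $g_b=2$. On $\mathcal R$ we have $-1\le g_b\le7/4$. So on any dilation of $\mathcal R$ by $1+\varepsilon$ about one of its points, $g_b\le7/4+11\varepsilon/4<2$. Thus every constraint from $\mathcal B$ is $\varepsilon$-necessary, and both tasks must output all of them.

In case (i), some $g_b$ is at most $3/2$ on $\mathcal R$. On any such dilation it is at most $3/2+5\varepsilon/2<7/4$. Its constraint is therefore redundant in the whole system, and also in any subsystem whose region lies in the dilation. Neither task can output it. Hence either task distinguishes the two cases. ☐

## 5. CONCLUSION

A logarithmic number of reweighted analytic centers yields a standing point that all the redundancy tests can share. For linear constraints with $n\le q^{0.24}$, this allows redundancy to be removed, up to a fixed dilation $1+\varepsilon$, in $\tilde O(q^{2+o(1)})$ operations. The exponent is optimal under randomized SETH. For every $n<q$ the cost is $\tilde O(q^2n^{0.686})$. When $q=O(n)$ this is $\tilde O(n^{2.686})$, compared with about $n^{3.372}$ for separate linear programs.

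Our bounds are polynomial in $1/\varepsilon$, so they do not improve the worst-case cost of exact redundancy removal. For LMIs of size $m>1$ we have proved the detection result but not the removal result. We do not know whether the exponent $(\tau-1)/2$ can be lowered to $\tau-2$, which would match the cost of checking the witnesses by square matrix products.

## REFERENCES

[1] A. ABBOUD, A. RUBINSTEIN AND R. WILLIAMS, Distributed PCP theorems for hardness of approximation in P, *Proc. FOCS*, 2017.

[2] P. AWASTHI, B. KALANTARI AND Y. ZHANG, Robust vertex enumeration for convex hulls in high dimensions, *Proc. AISTATS*, 2018.

[3] J. VAN DEN BRAND, Y.T. LEE, Y.P. LIU, T. SARANURAK, A. SIDFORD, Z. SONG AND D. WANG, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, *Proc. STOC*, 2021.

[4] J. VAN DEN BRAND, Y.T. LEE, A. SIDFORD AND Z. SONG, Solving tall dense linear programs in nearly linear time, *Proc. STOC*, 2020.

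[5] Y. CARMON, A. JAMBULAPATI, Y. JIN AND A. SIDFORD, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, *Proc. SODA*, 2024.

[6] Y. CARMON, Y. JIN, A. SIDFORD AND K. TIAN, Coordinate methods for matrix games, *Proc. FOCS*, 2020.

[7] K.L. CLARKSON, More output-sensitive geometric algorithms, *Proc. FOCS*, 1994.

[8] K.L. CLARKSON, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, **42** (1995), 488–499.

[9] M.B. COHEN, B. COUSINS, Y.T. LEE AND X. YANG, A near-optimal algorithm for approximating the John ellipsoid, *Proc. COLT*, 2019.

[10] M.B. COHEN, Y.T. LEE AND Z. SONG, Solving linear programs in the current matrix multiplication time, *J. ACM*, **68** (2021).

[11] M.B. COHEN AND R. PENG, $\ell_p$ row sampling by Lewis weights, *Proc. STOC*, 2015.

[12] G. CORMODE AND S. MUTHUKRISHNAN, What's hot and what's not: tracking most frequent items dynamically, *ACM Trans. Database Systems*, **30** (2005), 249–278.

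[13] S. JIBRIN AND I. PRESSMAN, Monte Carlo algorithms for the detection of nonredundant linear matrix inequality constraints, *Int. J. Nonlinear Sci. Numer. Simul.*, **2** (2001), 139–153.

[14] K. KELLNER, T. THEOBALD AND C. TRABANDT, Containment problems for polytopes and spectrahedra, *SIAM J. Optim.*, **23** (2013), 1000–1020.

[15] Y.T. LEE AND A. SIDFORD, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.

[16] Y.T. LEE, A. SIDFORD AND S.C. WONG, A faster cutting plane method and its implications for combinatorial and convex optimization, *Proc. FOCS*, 2015.

[17] J. MATOUŠEK, Linear optimization queries, *J. Algorithms*, **14** (1993), 432–448.

[18] Yu. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[19] A. PARULEKAR, A. PARULEKAR AND E. PRICE, L1 regression with Lewis weights subsampling, *Proc. APPROX/RANDOM*, 2021.

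[20] I.S. PRESSMAN AND S. JIBRIN, A weighted analytic center for linear matrix inequalities, *J. Inequal. Pure Appl. Math.*, **2**(3) (2001), Article 29.

[21] Z. SONG AND R. ZHANG, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757, 2026.

[22] J.A. TROPP, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.

[23] G. VALIANT, Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, *J. ACM*, **62** (2015).

[24] V. VASSILEVSKA WILLIAMS, Y. XU, Z. XU AND R. ZHOU, New bounds for matrix multiplication: from alpha to omega, *Proc. SODA*, 2024.
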